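# Undecidability of precision-independent verification for branch-free fused multiply-add networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-free fused multiply-add (FMA) algorithms for $K$-word arithmetic consist of one layer of products followed by TwoSum and FastTwoSum gates. They are currently checked for all precisions $p\ge8$ at once by a verifier that is sound but incomplete. In this paper, we show that no complete verifier exists. We work in binary round-to-nearest-even arithmetic with unbounded exponents. When $K$ is part of the input, it is undecidable whether a FastTwoSum premise, a non-overlapping relation between two wires, or an input-relative error bound holds for all $p\ge8$. This is so even if the network has a single FastTwoSum gate and never reuses a wire. If values may be reused and subtracted, the error bound is undecidable for one fixed large $K$. For such programs, exactness of a FastTwoSum gate is undecidable with a single TwoProd, whereas it is decidable with none. These results do not cover $K=2,3,4$. For $K=3,4$, we give explicit inputs on which the previously unresolved 2-pass FMA algorithms return overlapping outputs.

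## 1 Introduction

Multicomponent arithmetic stores a number as a sum of $K$ floating-point words and operates on it with error-free transformations. Its double-word (DW), triple-word (TW), and quad-word (QW) algorithms are short, but their error analysis involves many cases. It is therefore attractive to have a machine carry out the analysis once for all precisions.

Zhang and Aiken developed such a tool, FPANVerifier [2]. Kouya used it to design branch-free FMA algorithms $z\leftarrow x\cdot y+c$ [1]. In that design the verifier determines the operation count: a TwoSum becomes a FastTwoSum when the premise is certified for all $p\ge8$, and normalization passes are added until the output is certified. The QW algorithm grew from 146 to 176 flops in this way. Random testing revealed no failure of the shorter version, and the verifier is incomplete, so [1] leaves open whether that version is wrong.

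We ask whether this uncertainty can be removed in general. **Is there a complete precision-independent verifier for FMA networks?** There is reason to hope so. These networks have no loops, branches, or constants. They multiply only input words, and afterwards they merely redistribute a sum among their wires.

We show that the answer is nevertheless negative, by a reduction from Hilbert's tenth problem. For programs that may reuse values, we also locate the boundary for the FastTwoSum question: one product already makes it undecidable.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 settles the 2-pass TW and QW cases. Section 5 gives conclusions and open problems. The undecidability proofs are in Appendices A and B.

## 2 Verification of FMA networks for all precisions

Let $p\ge8$, $u=2^{-p}$, and
$$\mathbb F_p=\{m2^e: m,e\in\mathbb Z,\ |m|<2^p\}.$$
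As in the error analysis of [1], $\mathrm{fl}$ rounds to nearest with ties to even, and there is no overflow or underflow. We write $a\oplus b=\mathrm{fl}(a+b)$, $a\ominus b=\mathrm{fl}(a-b)$, and $\mathrm{err}(a,b)=a+b-(a\oplus b)$. The building blocks are the following.

| gate | outputs |
|---|---|
| TwoSum$(a,b)$ | $a\oplus b$ and $\mathrm{err}(a,b)$, computed by six additions and subtractions |
| FastTwoSum$(a,b)$ | $s=a\oplus b$ and $b\ominus(s\ominus a)$ |
| TwoProd$(a,b)$ | $\mathrm{fl}(ab)$ and $ab-\mathrm{fl}(ab)$ |

A FastTwoSum gate is *exact* if its outputs sum to $a+b$. Its *premise*, which implies exactness, is that an operand is zero or $\mathrm{exponent}(a)\ge\mathrm{exponent}(b)$.

A pair $(a,b)$ is *non-overlapping* if $a\oplus b=a$. A $K$-word number $x=\sum x_i$ is non-overlapping if every pair $(x_i,x_{i+1})$ is. This implies
$$|x_{i+1}|\le u|x_i|.\tag{1}$$
Our correctness proofs use only (1), and our counterexamples satisfy the stronger condition. Either input convention may therefore be adopted.

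### 2.1 FMA networks

A *$K$-word FMA network* takes non-overlapping inputs $x,y,c$ and proceeds in three stages.

1. **Product expansion.** There are $M=K^2+K$ initial wires: $(P_{ij},E_{ij})=\mathrm{TwoProd}(x_i,y_j)$ for $i+j\le K-2$, the values $P_{ij}=\mathrm{fl}(x_iy_j)$ for $i+j=K-1$, and $c_0,\dots,c_{K-1}$.
2. **Gates.** Each gate overwrites two wires with their TwoSum or FastTwoSum.
3. **Output.** A designated list of $K$ wires forms $z=\sum z_k$. The other wires are dropped.

A plain addition is a TwoSum whose error is dropped, so the DW, TW, and QW algorithms proposed in [1] are FMA networks. Their accuracy is expressed as
$$|z-(xy+c)|\le C\,u^K\,(|xy|+|c|).\tag{2}$$

### 2.2 No complete verifier

**Theorem 1.** From any $f\in\mathbb Z[\zeta_1,\dots,\zeta_r]$ one can compute integers $K,C$ and a $K$-word FMA network with exactly one FastTwoSum gate, whose operands we call $(a,b)$, with the following properties.

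1. Let $p\ge8$, and suppose that $f$ has no integer zero with all $|\zeta_l|<2^p$. Then for all non-overlapping inputs, the pair $(a,b)$ is non-overlapping, the premise holds, and (2) holds.
2. Suppose that $f$ has an integer zero. Then for every sufficiently large $p$ there are non-overlapping inputs for which $0<|a|<u|b|/2$, the gate is inexact, and
$$|z-(xy+c)|>u^{K/2}(|xy|+|c|).$$

Thus the network either has error $O(u^K)$ or loses more than half of its words.

**Corollary 1.** For FMA networks with arbitrary $K$:

- **(a)** It is undecidable whether a given gate satisfies its premise for all $p\ge8$ and all non-overlapping inputs. The same holds for exactness of the gate, for non-overlapping of a given pair of wires, and for (2), whether $C$ is given or only required to exist.
- **(b)** Every sound verifier, even one with no time limit, fails to certify some premise that is true for all $p\ge8$.
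- **(c)** Among networks that have an inexact gate at some $p\ge8$, the least such $p$ is not bounded by any computable function of the network size.

*Proof.* No algorithm decides whether an integer polynomial has an integer zero [3], so Theorem 1 gives (a). A verifier contradicting (b) could be run in parallel with a search for zeros of $f$, and this would decide the problem. A bound contradicting (c) would give, by Theorem 1, a computable bound on the smallest zero of $f$. ∎

### 2.3 A fixed number of words, and a single product

An *addition program* is a straight-line program of operations $\oplus,\ominus$, without constants, in which values may be reused.

**Theorem 2.** There are fixed integers $K_0,C_0$ for which the following problem is undecidable. Given an addition program that computes $z_0,\dots,z_{K_0-1}$ from the initial wires of the $K_0$-word product expansion, decide whether (2) holds with $C=C_0$ for all $p\ge8$ and all non-overlapping inputs.

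**Theorem 3.** Consider programs that apply one TwoProd to two of their inputs, continue with an addition program, and end with a FastTwoSum gate. It is undecidable whether that gate is exact for all $p\ge8$ and all inputs in $\mathbb F_p$.

Theorem 3 places no assumptions on the inputs. Its one product cannot be removed, by the following direct consequence of [4].

**Proposition 1.** For addition programs alone, the problem of Theorem 3 is decidable and belongs to coNP.

### 2.4 Structure of the reductions

The proofs rest on three mechanisms.

- **Tests without branches.** If $g$ is far smaller than every possible nonzero value of $\delta$, then $\mathrm{err}(\delta,g)$ is $g$ when $\delta\ne0$ and $0$ when $\delta=0$. Non-overlapping inputs supply such values $g$.
- **Copies without reuse.** Testing a wire consumes it. However, equations between other entries of the rank-one matrix $(x_iy_j)$ can force two untouched entries to be equal or opposite.
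- **A product that checks its own format.** For Theorem 3, many integers are packed into two significands. The low-order bits of their product certify that the fields are equally spaced, and the high-order bits evaluate the equations.

## 3 Related work

The following table positions the closest studies.

| study | object | precision | result |
|---|---|---|---|
| **This work** | FMA networks; programs with one TwoProd | all $p\ge8$ | undecidable |
| Zhang–Aiken [2], Kouya [1] | accumulation and FMA networks | symbolic | sound, incomplete verification |
| Lefaucheux et al. [5] | iterated linear maps with rounding | fixed | undecidable model checking |
| Chistikov et al. [4] | linear-exponential integer systems | not applicable | in NP |

### 3.1 Zhang–Aiken and Kouya: verification by abstraction

FPANVerifier abstracts a word by its sign, its exponent, and its leading and trailing runs of equal bits [2]. Both [1] and [2] point out that this particular abstraction is incomplete. Corollary 1 shows that no refinement of it can be complete for all FMA networks.

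### 3.2 Earlier undecidability results

Lefaucheux, Ouaknine, Purser, and Sharifi prove undecidability for floating-point linear dynamical systems [5]. Their systems run for an unbounded number of steps, whereas our networks have no loops. With unrestricted multiplication and equality tests, Hilbert's tenth problem is a familiar obstacle to verification for all word lengths.

There are two differences in this work.

**(1) The form of the program.** An FMA network cannot multiply an intermediate result, copy a wire, or negate it. We know of no earlier undecidability result for such networks.

**(2) The number of products.** Theorem 3 needs only one.

Several ingredients are classical. The test for integers by $7\zeta^2+2$ is due to J. Robinson [6]. Packing polynomials into integers is Kronecker substitution. The exact zero test for sums uses Shewchuk's expansion arithmetic [7]. Addition programs are essentially the branch-free RN-addition algorithms of Kornerup, Lefèvre, Louvet, and Muller [8].

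## 4 Counterexamples for the 2-pass normalization

The 2-pass TW and QW versions (66 and 146 flops) stop after pass 2 of Algorithms 2 and 3 of [1]. We use the variable names of those algorithms.

**Proposition 2.** For every $p\ge8$, each 2-pass version returns an overlapping output for some non-overlapping input.

*Proof.* For TW, take
$$x=(1,\tfrac u2,-\tfrac{u^2}4),\qquad y=(1,-\tfrac u2,-\tfrac{u^2}2),\qquad c=(u-1,\ u^3-\tfrac{u^2}2,\ 0).$$
The accumulation is exact and gives $(B,m_1,m_2)=(u,\ u^3-u^2/2,\ -u^2)$. By ties to even, pass 1 gives $(u,-3u^2/2,u^3)$ and pass 2 gives
$$z=(u-2u^2,\ u^2/2+u^3,\ 0).$$
Since $\mathrm{ulp}(z_0)=u^2$, we have $z_1>\mathrm{ulp}(z_0)/2$.

For QW, take
$$x=(1,u,u^2,u^3),\qquad y=(1,-u^4,0,0),\qquad c=(-1,-u,-u^2,0).$$
Then $B=A_1=0$ and $f_1=-u^4$. At the next level, $P_{11}=-u^5$ becomes an error word and $c_2$ cancels $P_{20}$, so $A_2=-u^4$. Finally $A_3=u^3$. Pass 1 gives $(0,-u^4,u^3,0)$ and pass 2 gives
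$$z=(-u^4,\ u^3,\ 0,\ 0).$$
Here the leading word is negative although $xy+c>0$. ∎

The additional passes of [1] therefore repair actual failures of normalization. These examples do not contradict the error bounds of [1].

We have also kept the premise distinct from exactness for a reason. In the DW algorithm of [1], the input $x=y=(1,u)$, $c=(u-1,0)$ gives the last gate the operands $(u,2u)$. The exponent inequality stated there fails on this input, although the gate is exact.

## 5 Conclusions and future work

The FastTwoSum premises, non-overlapping relations, and error bounds of FMA networks with arbitrary $K$ cannot be decided for all precisions at once. In particular, no algorithm finds exactly those TwoSum gates that can safely be replaced by FastTwoSum. When values may be reused, a single TwoProd causes this undecidability.

These results do not obstruct verification for a fixed IEEE format, which is a finite problem. The networks we construct are large, and we have not optimized $K_0$ or the constants. The main remaining question is whether a complete precision-independent verifier exists for $K=2,3,4$.

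## Appendix A. Proof of Theorem 1

### A.1 Setting and notation

Write $b\ll a$ if $|b|<u|a|/2$. A *float* is an element of $\mathbb F_p$, and a *signed power of two* is a number $\pm2^k$ with $k\in\mathbb Z$. We use four standard facts about floats.

- **(F1)** $|\mathrm{err}(a,b)|\le\min(|a|,|b|,u|a+b|)$.
- **(F2)** If $a\ne0$ and $a'\ne a$, then $|a-a'|\ge u|a|$. Equality holds only if $a$ is a signed power of two and $a'=(1-u)a$.
- **(F3)** If $b\ll a$, then $a\oplus b=a\ominus b=a$. Hence $\mathrm{err}(a,b)=b$ and $\mathrm{FastTwoSum}(b,a)=(a,0)$.
- **(F4)** A nonzero $a$ is a multiple of the power of two $\mathrm{ulp}(a)>u|a|$. For any power of two $\lambda$, rounding maps $\lambda\mathbb Z$ into itself.

Put $S=|x_0y_0|+|c_0|$. By (1), $S\le2(|xy|+|c|)$, and the absolute values of the initial wires sum to at most $2S$.

A *sweep* adds all wires not yet output by a chain of TwoSum gates. It outputs the final running sum and leaves the errors on the remaining wires. The next lemma is a crude form of the distillation estimate of [9].

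**Lemma 1.** Suppose that the absolute values of the $M$ wires sum to at most $\Lambda S$, and that the wires sum to the sum of the initial wires minus $\theta$. Then $K$ sweeps produce $z$ with
$$|z+\theta-(xy+c)|\le Cu^K(|xy|+|c|),\qquad C=2(K^2+4^{MK}\Lambda).$$

*Proof.* The product expansion omits at most $K^2$ terms, each of magnitude at most $u^K|x_0y_0|$. By (F1), a sweep multiplies the total absolute value of the remaining wires by at most $Mu(1+u)^M\le4^Mu$. The dropped wires therefore contribute at most $4^{MK}u^K\Lambda S$. ∎

### A.2 From a polynomial to bilinear conditions

We first move from integers to dyadic rationals. By Legendre's theorem, a positive integer is a sum of three integer squares if and only if it is not of the form $4^j(8k+7)$.

If $\zeta\in\mathbb Z$, then $7\zeta^2+2\equiv1,2$, or $6\pmod 8$, so it is such a sum. If $\zeta=h/2^k$ with $h$ odd and $k\ge1$, then $4^k(7\zeta^2+2)\equiv7\pmod8$. In that case $7\zeta^2+2$ is not a sum of three squares in $\mathbb Z[1/2]$.

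Consider
$$f(\zeta)^2+\sum_{l=1}^r\bigl(7\zeta_l^2+2-\sigma_{l1}^2-\sigma_{l2}^2-\sigma_{l3}^2\bigr)^2 .$$
Substitute $(w_0-1)/2,\dots,(w_{4r-1}-1)/2$ for its $4r$ variables and clear denominators. The resulting integer polynomial $F(w)$ has two properties.

- An integer zero of $f$ gives a zero of $F$ in odd integers.
- A zero of $F$ in $\mathbb F_p^{4r}$ gives an integer zero of $f$ with all $|\zeta_l|<2^p$. The size bound holds because $2\zeta_l+1$ is an odd integer in $\mathbb F_p$.

Choose $d$ larger than the degree of $F$ in each variable, and put $D=d^{4r}$. For $0\le k<D$ with base-$d$ digits $k_l$, let $w^{[k]}=\prod_l w_l^{k_l}$. Write $F=\sum_kF_kw^{[k]}$.

Introduce words $\xi_*,\xi_0,\dots,\xi_{2D-1}$ of $x$ and words $\eta_0,\dots,\eta_{2D-1}$ of $y$. Impose the following conditions.

- **(a)** $\xi_i\eta_0=\xi_0\eta_i$ for $1\le i<2D$.
- **(b)** $\xi_2\eta_0=\xi_1\eta_1$, and $\xi_{2k+2}\eta_0=\xi_{2k}\eta_2$ for $1\le k\le D-2$.
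- **(c)** $\xi_{2(k+d^l)+1}\,\eta_1=\xi_{2k+1}\,\eta_{2d^l+1}$ whenever $k_l<d-1$.
- **(d)** $\sum_kF_k\,\xi_{2k+1}\,\eta_{2(D-1-k)}=0$.
- **(e)** $\xi_*\eta_1$, $\xi_0\eta_1$, and $\xi_*\eta_1-\xi_0\eta_1$ are floats.

**Lemma 2.** If nonzero floats satisfy (a)–(e) and $|\xi_0|\le u|\xi_*|$, then $f$ has an integer zero with all $|\zeta_l|<2^p$.

*Proof.* The floats $\xi_*\eta_1$ and $\xi_*\eta_1-\xi_0\eta_1$ are distinct and differ by at most $u|\xi_*\eta_1|$. By (F2), $\xi_0\eta_1$ is a signed power of two, and by (a) so is $\xi_1\eta_0$. Comparing odd parts shows that $\xi_0$ and $t=\xi_1/\xi_0$ are signed powers of two.

By (a) and (b), $\eta_i/\eta_0=\xi_i/\xi_0$ and $\xi_{2k}=\xi_0t^{2k}$. Define $v_k\in\mathbb F_p$ by $\xi_{2k+1}=\xi_0v_kt^{2k+1}$. Then $v_0=1$, and (c) reads $v_{k+d^l}=v_kv_{d^l}$. Hence $v_k=w^{[k]}$ with $w_l=v_{d^l}$, and (d) gives $F(w)=0$. ∎

Conversely, let $w$ be a zero of $F$ in odd integers. Put $t=u^2$ and
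$$\xi_*=2^p,\qquad \xi_{2k}=\eta_{2k}=t^{2k},\qquad \xi_{2k+1}=\eta_{2k+1}=w^{[k]}t^{2k+1}.\tag{3}$$
These values satisfy (a)–(e). Each word other than $\xi_*$ is a nonzero integer independent of $p$, times a power of $t$. We call the exponent of $t$ its *weight*. The weights do not depend on $w$, and all products within one equation have the same total weight.

### A.3 Using each product only once

Given a word $\xi\neq\xi_*$ of $x$ and a word $\eta$ of $y$, introduce new words $\xi',\alpha,\alpha'$ of $x$ and $\eta',\beta,\beta'$ of $y$. Impose
$$\xi\beta+\xi'\beta'=0,\qquad\alpha\beta+\alpha'\beta'=0,\qquad\alpha\eta+\alpha'\eta'=0.\tag{4}$$
For nonzero words, these equations give $\xi'/\xi=-\beta/\beta'=\alpha'/\alpha=-\eta/\eta'$. Therefore
$$\xi'\eta'=-\xi\eta.$$
The six products in (4) are distinct, and each contains one of $\alpha,\alpha',\beta,\beta'$, which are used nowhere else. Neither $\xi\eta$ nor $\xi'\eta'$ occurs in (4). A second application, to $(\xi',\eta')$, produces a new product equal to $+\xi\eta$.

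The assignment (3) extends to the new words by
$$\xi'=\xi t^{\Delta},\quad\eta'=-\eta t^{-\Delta},\quad\alpha=\beta'=t^{2\Delta},\quad\alpha'=t^{3\Delta},\quad\beta=-t^{3\Delta}.$$
We choose the integer $\Delta$ larger than twice the absolute value of every earlier weight. The weights within $x$ then remain distinct, as do those within $y$. Each equation in (4) again has a single total weight.

Now move all terms of (a)–(d) to one side, and write integer coefficients as repeated terms $\pm\xi\eta$. Replace every term by its own copy obtained from (4). Do the same with the term $-\xi_0\eta_1$ in (e).

We obtain a system in which each equation states that a sum of products, all with coefficient $+1$, is zero. Condition (e) now states that two products and their sum are floats. **No product occurs in two conditions, or twice in one sum.**

List the words of $x$ with $\xi_*$ first and the others in order of increasing weight. Thus $x_0=\xi_*$ and $x_1=\xi_0$. List the words of $y$ in order of increasing weight. Append unconstrained words so that both lists end at the same index $n$.

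### A.4 The network

For each condition, add its wires $P_{ij}$ by a chain of TwoSum gates. These chains use disjoint wires. Declare the following to be *test wires*:

- the wires $E_{ij}$ of the products involved;
- the error outputs of the chains;
- the final sum of each chain, except the chain for (e).

Call them $\delta_1,\dots,\delta_m$. If they all vanish, every condition holds.

For $1\le k\le m+2$, let $g_k=P_{n+1+k,\,n+1+k}$. These wires are still unused. All wires mentioned so far exist provided $K\ge2(n+m+3)+2$. The network continues as follows.

1. For $k=1,\dots,m$, apply $\mathrm{TwoSum}(\delta_k,g_k)$, and let $h_k$ be its error output.
2. By a TwoSum chain, compute $a=(\cdots(h_1\oplus h_2)\cdots\oplus h_m)\oplus g_{m+2}$.
3. Apply $\mathrm{FastTwoSum}(a,b)$ with $b=g_{m+1}$.
4. Apply $K$ sweeps to all $M$ wires.

Let $G$ be the number of gates before the sweeps. An exact gate at most doubles the total absolute value of the wires. We take $C$ from Lemma 1 with $\Lambda=2^{G+1}$.

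**Proof of part 1.** If $b=0$, then $a\oplus b=a$. Suppose that $b\ne0$. By (1), all words of $x,y$ with index at most $n+m+2$ are nonzero, and $|g_{k+1}|\le u^2|g_k|$.

By (F4), all test wires are multiples of $\lambda=\mathrm{ulp}(x_n)\,\mathrm{ulp}(y_n)>u^2|x_ny_n|$. Since $|g_k|\le2u^4|x_ny_n|$, we have
$$g_k\ll\lambda.\tag{5}$$
Thus $h_k=g_k$ if $\delta_k\ne0$, and $h_k=0$ otherwise.

By (4), Lemma 2, and the hypothesis on $f$, some $\delta_k$ is nonzero. For the least such $k$, (F3) gives $a=g_k$. Hence $b\ll a$, and again $a\oplus b=a$.

In both cases the premise holds and the gate is exact. Lemma 1 with $\theta=0$ gives (2).

**Proof of part 2.** Use the assignment of A.2 and A.3. Let each further word, up to index $n+m+3$, be $t$ times its predecessor. Set the remaining words and $c$ to zero.

For large $p$, all these words are floats. The pair $(x_0,x_1)=(2^p,1)$ is non-overlapping by ties to even. Every other ratio of consecutive nonzero words is $O(u^2)$. The inputs are therefore non-overlapping.

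In each equation, every product and partial sum is an integer independent of $p$ times a power of $t$, so it is computed exactly for large $p$. The products in (e) are exact, and their sum is the float $(2^p-1)t$. Hence all test wires vanish.

It follows that $a=g_{m+2}\ne0$ and $a\ll b$. By (F3), the FastTwoSum gate returns $(b,0)$, so Lemma 1 applies with $\theta=a$.

As $p\to\infty$, we have $|a|/|xy|\sim\gamma u^W$ for some $\gamma>0$. The integer $W$ is computable from the weights alone and does not depend on $K$. We now fix
$$K=2\max(W,\ n+m+3)+2.$$
Since $W<K/2$, for large $p$ the error is at least $|a|-Cu^K|xy|>u^{K/2}|xy|$. ∎

## Appendix B. Proofs for programs that reuse values

### B.1 Evaluating conditions with additions

A *basic condition* on floats $v_1,\dots,v_q$ is either a homogeneous linear equation with integer coefficients or an equation $v_i\oplus v_j=v_k$.

**Lemma 3.** From a Boolean combination $\Phi$ of basic conditions one can compute an addition program, with inputs $v_1,\dots,v_q,g$ and output $\tau$, with the following properties.

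- If $g=0$, then $\tau=0$.
- If all $v_i$ are multiples of a power of two $\lambda$ and $g\ll\lambda$, then $\tau=g$ when $\Phi$ holds and $\tau=0$ otherwise.

*Proof.* Negation is available as $(v\ominus v)\ominus v$. Write a linear form as a sum of repeated terms $\pm v_i$.

For $p\ge3$, repeated use of Grow-Expansion [7, Theorem 10] transforms any list of floats, by a fixed sequence of TwoSum gates, into a list with the same sum whose nonzero terms occupy disjoint ranges of bit positions. Such a sum is zero if and only if every term is zero.

The condition $v_i\oplus v_j=v_k$ is equivalent to $(v_i\oplus v_j)\ominus v_k=0$. Hence $\Phi$ is a Boolean combination of conditions $\delta\ne0$ on computed values, all of which lie in $\lambda\mathbb Z$.

A *filter* for a condition maps $\tau\in\{0,g\}$ to $\tau$ if the condition holds and to $0$ otherwise. By (F3), $\tau\mapsto\mathrm{err}(\delta,\tau)$ is a filter for $\delta\ne0$. If $\varphi$ is a filter, then $\tau\mapsto\tau\ominus\varphi(\tau)$ is a filter for the negation. Composition gives conjunction. All these maps send $0$ to $0$ unconditionally. Apply the filter for $\Phi$ to $g$. ∎

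**Proof of Theorem 2.** Every recursively enumerable set is Diophantine [3]. Hence there is a fixed polynomial $f(N,\zeta)$ for which it is undecidable, given $N$, whether an integer zero $\zeta$ exists.

Use the words and conditions of A.2, with $d$ independent of $N$ and without the copies (4). Only the coefficients $F_k$ depend on $N$. Order and pad the words as in A.3, and put $g=P_{n+2,n+2}$.

Conditions (a)–(d) are linear equations in the $P_{ij}$ and $E_{ij}$. Condition (e) states that two product errors and one addition error vanish. Apply Lemma 3 to these conditions, replace the wire $g$ by $g\ominus\tau$, leave all other initial wires unchanged, and perform the sweeps.

By (5), $\tau\in\{0,g\}$, so Lemma 1 applies with $\Lambda=2$ and $\theta=\tau$. If $f(N,\cdot)$ has no zero, Lemma 2 gives $\tau=0$ on every input, and (2) holds.

If it has a zero, extend (3) up to index $n+2$ as in A.4. Then $\tau=g$ and $|g|/|xy|\sim\gamma u^W$, with $\gamma>0$ and $W$ independent of $N$. For $K_0=2\max(W,n+2)+2$, the bound (2) fails for large $p$. Neither $K_0$ nor the constant $C_0$ from Lemma 1 depends on $N$. ∎

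For Theorem 3, the small value $g$ must be produced without assumptions on the inputs.

**Lemma 4.** Let $\Phi$ be a Boolean combination of basic conditions on $X,Y,P,E,v_1,\dots,v_q$. One can compute a program of the form in Theorem 3 such that, for every $p\ge8$, its final gate is inexact on some input if and only if $\Phi$ has a solution in $\mathbb F_p$ with $(P,E)=\mathrm{TwoProd}(X,Y)$ and $E\ne0$.

*Proof.* Compute $v_i=a_i\ominus a_i'$ from two inputs. Every float can be obtained in this way from nonzero inputs. Call $X,Y,P,E$ and all $a_i,a_i'$ the *sources*, and let $\mu$ be their least absolute value.

Define $\mathrm{cl}(a,h)=\mathrm{err}(a,\mathrm{err}(a,h))$. By (F1), $|\mathrm{cl}(a,h)|\le\min(|h|,2u|a|)$. By (F3), $\mathrm{cl}(a,h)=h$ if $h\ll a$.

Take three more inputs $h_1,h_2,h_3$. Obtain $g_1$ from $h_1$ by applying $\mathrm{cl}(a,\cdot)$ for each source $a$ in turn. Put $g_2=\mathrm{cl}(g_1,h_2)$ and $g=\mathrm{cl}(g_2,h_3)$. Then $|g|\le8u^3\mu$ always, and suitable $h_i$ give $g\ne0$ whenever $\mu>0$.

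If $g\ne0$, then $\mu>0$ and $g\ll\mathrm{ulp}(\mu)$, and all variables of $\Phi$ are multiples of $\mathrm{ulp}(\mu)$. Compute $\tau$ by Lemma 3 and finish with $\mathrm{FastTwoSum}(\tau,X)$. This gate is exact if $\tau=0$. If $\tau\ne0$, it returns $(X,0)$ and is inexact.

Finally, $E\ne0$ implies that $X,Y,P$ are nonzero, so every solution with $E\neq0$ can be realized with $\mu>0$. ∎

### B.2 Expressible conditions

Using auxiliary float variables, $\Phi$ can express the following. Here $\ell$ denotes an integer linear form.

**Powers of two.** Require $T\ne0$, $T^*\oplus T=T^*$, and $T^*-T\in\mathbb F_p$. The second condition gives $|T|\le u|T^*|$. By (F2), $T$ is then a signed power of two and $T^*=2^pT$. The converse holds by ties to even.

**Bounds.** For such a $T$, a float $w$ satisfies $|w|\le|T|$ if and only if $T^*\oplus w=T^*$ or $T^*\oplus(-w)=T^*$. The condition $|\ell|\le|T|$ will mean that $\ell$ equals such a float.

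**Congruences.** The condition $\ell\equiv0\pmod T$ will mean that $\ell=w_1+w_2$ for floats $w_1,w_2$, where for each $i$ one of $w_i\pm T^*$ is a float.

This condition implies $\ell\in T\mathbb Z$. Indeed, one of the two floats $w_i$ and $w_i\pm T^*$ has magnitude at least $2^{p-1}|T|$, and is therefore a multiple of $T$.

Conversely, the condition can be satisfied whenever $\ell\in T\mathbb Z$ and $|\ell|<2^{2p}|T|$. Split $|\ell/T|$ into two base-$2^p$ digits to obtain $w_1,w_2$. There are two cases.

- If $|w_i|\le|T^*|$, then $|w_i|-|T^*|$ is a multiple of $T$ of magnitude at most $2^p|T|$.
- Otherwise it is a multiple of $\mathrm{ulp}(w_i)$ between $0$ and $|w_i|$, because $\mathrm{ulp}(w_i)\le|T^*|$.

In both cases it is a float.

### B.3 Reduction to one polynomial product

**Lemma 5.** From $f$ one can compute an integer $L$, a set $I\subseteq\{0,\dots,L-1\}$, and prescribed values for some coefficients of two polynomials $A,H\in\mathbb Z[q]$ of degree less than $L$, with the following property. The polynomial $f$ has an integer zero if and only if the other coefficients can be chosen so that the coefficient of $q^s$ in $AH$ vanishes for every $s\in I$. Moreover, $A\ne0$ for every choice.

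*Proof.* By naming intermediate results and copies, rewrite $f=0$ as a system in integers $v_0=1,v_1,\dots,v_R$. The system consists of equations $\sum\lambda_iv_i=0$ and equations $v_iv_j=v_k$ with $i,j,k\ge1$ distinct. Put $A=\sum_iv_iq^{2^i}$.

Assign the offset $s=4e\cdot2^R$ to the $e$-th equation, and let $H$ be the sum of the following blocks.

- For a linear equation, use $\sum_i\lambda_iq^{s-2^i}$ and put $s$ in $I$. The tested coefficient is $\sum\lambda_iv_i$.
- For a product equation, use $wq^s-q^{s+1-2^j}-q^{s+2^i-2^k}$ with a new free coefficient $w$. Put $s+1$ and $s+2^i$ in $I$. The tested coefficients are $w-v_j$ and $wv_i-v_k$.

In the second case no other term contributes, because $1-2^i+2^k$ and $2^i+2^j-1$ are odd and different from $1$. The product of a block with $A$ has exponents in $[s-2^R,\,s+2\cdot2^R]$, so different blocks do not interfere.

Take $L$ larger than all exponents in $A$ and $H$ and all elements of $I$. Prescribe every coefficient not displayed to be zero. ∎

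### B.4 Proof of Theorem 3

Put $m=6L+3$ and $\nu=3m-3L$. Then $\nu>2m$ and $2\nu=5m+3$. Write $Z=P+E$, so that $Z=XY$. Let $\Phi$ be the conjunction of the following conditions, expressed as in B.2.

**(i) Marks.** The variables $T_m,\dots,T_{6m}$ are signed powers of two, and, whenever the indices are in range,
$$|T_{k+1}-128L\,T_k|\le|T_{k+1}|,\qquad T_{k+2m}=T_k^*.$$

**(ii) Factors.**
$$X=T_m+5T_{m+1}+\sum_{i=0}^{L-1}X_i,\qquad Y=\sum_{k=m}^{2m}T_k+\sum_{i=0}^{L-1}Y_i.$$
Each of $X_i,Y_i$ is congruent to $0$ modulo $T_{\nu+3i}$ and has magnitude at most $|T_{\nu+3i+1}|$. If the $i$-th coefficient of $A$ is prescribed to be $a_i$, we also require $X_i=a_iT_{\nu+3i}$. We do likewise for $H$ and $Y_i$.

**(iii) Low-order bits.**
$$Z\equiv T_{2m}+6\sum_{k=2m+1}^{3m}T_k\pmod{T_{3m+1}}.$$

**(iv) Tests.** For each $s\in I$, with $\kappa=2\nu+3s$, there are floats $\rho_1,\rho_2$ such that
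$$Z\equiv\rho_1+\rho_2\pmod{T_{\kappa+3}},\qquad|4\rho_1|\le|T_\kappa|,\quad|4\rho_2|\le|T_\kappa|.$$

By Lemma 4, it suffices to show that $\Phi$ has a solution with $E\ne0$ for some $p\ge8$ if and only if $f$ has an integer zero. Steps 1 and 2 prove the forward direction, and Step 3 the converse.

**Step 1: the marks are equally spaced.** By (i), the marks have a common sign, and each ratio $T_{k+1}/T_k$ is a power of two that is at least $64L$. For $m<k\le2m+1$, put
$$\alpha_k=T_mT_k,\qquad\beta_k=T_{m+1}T_{k-1},\qquad\gamma_k=T_{m+k}.$$
In each of these three sequences, every term is a multiple of $64$ times its predecessor. All $X_i,Y_i$ are multiples of $T_{2m+1}$. Multiplying the two expressions in (ii) and comparing with (iii) gives
$$(T_m^2-T_{2m})+\sum_{k=m+1}^{2m}(\alpha_k+5\beta_k-6\gamma_k)\ \in\ \alpha_{2m+1}\mathbb Z+\beta_{2m+1}\mathbb Z+\gamma_{2m+1}\mathbb Z.\tag{6}$$

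It follows that $T_m^2-T_{2m}$ is a multiple of $64\min(T_m^2,|T_{2m}|)$. For signed powers of two, this forces $T_{2m}=T_m^2$. In particular, all marks are positive.

We show by induction on $k\le2m$ that $\alpha_k=\beta_k=\gamma_k$. Once the earlier brackets in (6) vanish, the $k$-th bracket is a multiple of $64\min(\alpha_k,\beta_k,\gamma_k)$. Dividing by this minimum gives powers of two $\alpha,\beta,\gamma$, the least of which is $1$, with
$$\alpha+5\beta\equiv6\gamma\pmod{64}.$$

If $\alpha=1$ or $\beta=1$, parity gives $\alpha=\beta=1$, and then $\gamma=1$.

Otherwise $\gamma=1$ and $\alpha/2+5\beta/2\equiv3\pmod{32}$. By parity, either $\alpha/2=1$ and $\beta/2\equiv26$, or $\beta/2=1$ and $\alpha/2\equiv30$. No power of two has either residue modulo $32$. This completes the induction.

With $B=T_{m+1}/T_m$, we have obtained $T_k=BT_{k-1}$ and $T_{m+k}=T_mT_k$ for $m<k\le2m$. Thus $T_m^2=T_{2m}=B^mT_m$, and $T_k=B^k$ for $m\le k\le3m$. The last condition in (i) now gives
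$$2^p=B^{2m},\qquad T_k=B^k\quad(m\le k\le6m).$$

**Step 2: the tests evaluate $AH$.** Let $A$ and $H$ have the integer coefficients $X_i/B^{\nu+3i}$ and $Y_i/B^{\nu+3i}$. These take the prescribed values and have magnitude at most $B$. The coefficients $e_s$ of $AH$ therefore satisfy $|e_s|\le LB^2$.

In (ii), the parts made of marks are smaller than $B^{2m+1}$, and the sums $\sum X_i$ and $\sum Y_i$ have magnitude less than $B^{3m}$. Hence
$$\Bigl|Z-B^{2\nu}\sum_se_sB^{3s}\Bigr|\le3B^{5m+1}\le B^{2\nu-1}.$$
For $\kappa=2\nu+3s$, separating the terms above and below $e_s$ gives
$$Z\in e_sB^\kappa+\rho+B^{\kappa+3}\mathbb Z,\qquad|\rho|\le(2L+1)B^{\kappa-1}<B^\kappa/4.\tag{7}$$

Let $s\in I$. By (iv), the number $e_sB^\kappa+\rho-\rho_1-\rho_2$ is a multiple of $B^{\kappa+3}$. Its magnitude is less than $(LB^2+1)B^\kappa<B^{\kappa+3}$, so it is zero. Thus $|e_s|<3/4$, and $e_s=0$. By Lemma 5, $f$ has an integer zero.

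**Step 3: a zero gives a solution.** Take $A,H$ as in Lemma 5. Choose a power of two $B\ge128L$ that exceeds the magnitudes of their coefficients. Define $p$ by $2^p=B^{2m}$, put $T_k=B^k$, and define $X,Y$ by (ii) from the coefficients of $A,H$.

Both $X$ and $Y$ are multiples of $B^m$ of magnitude less than $B^{3m}$, so they are floats. Condition (i) holds. The congruence in (iii) follows from
$$(1+5B)(1+B+\dots+B^m)\equiv1+6B+\dots+6B^m\pmod{B^{m+1}}.$$

For (iv), use (7) with $e_s=0$. The number $\rho$ is a multiple of $B^{2m}$ of magnitude less than $2^{2p}B^{2m}$. It is therefore a sum of two floats $\rho_1,\rho_2$ of magnitude at most $|\rho|$.

Every modulus in (ii)–(iv) is at least $B^{2m+1}$, and every form tested against it has magnitude less than $B^{6m+1}$. The size requirement for congruences in B.2 is thus met.

Finally, $Z$ is an odd multiple of $B^{2m}$. We have $|X|>B^{2m}$ because $A\ne0$, and also $|Y|>B^{2m}$. Hence $|Z|>2^pB^{2m}$, so $Z$ is not a float and $E\ne0$. ∎

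### B.5 Proof of Proposition 1

Chistikov, Mansutti, and Starchak prove that integer solvability is in NP for systems of linear equations and inequalities in terms of the forms $v$, $2^v$, and $v\bmod2^w$ [4, Theorem 1].

Addition programs commute with scaling by powers of two. We may therefore assume that all values in a counterexample are integer multiples of $2^p$. For such a value $\sigma>0$, we have $s=\mathrm{fl}(\sigma)$ if and only if there is an integer $e\ge0$ with
$$2^{e+p-1}\le\sigma<2^{e+p},\qquad s\bmod2^e=0,\qquad2|s-\sigma|\le2^e,$$
and with $s\bmod2^{e+1}=0$ when the last inequality is an equality. Negative values are symmetric, and $\mathrm{fl}(0)=0$.

Write these constraints for every operation, and write $a=\mathrm{fl}(a)$ for every input. Introduce new variables for the sums that occur in exponents. Add $p\ge8$ and the statement that the final gate is inexact. After guessing the signs and ties, we obtain a system of the stated form and of polynomial size. The existence of a counterexample is therefore in NP. ∎
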